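# Provable Limits of Patch-Level Augmentation for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For two-layer convolutional networks on feature-noise patch data, Oh and Yun (2024) proved that Cutout learns rarer features than vanilla training, and that CutMix learns rarer features still. We show where this hierarchy ends when the data have a long tail. Let $\kappa=n\sigma_{\rm d}^2/(d\sigma_{\rm b}^2)$, where $n$ is the sample size, $d$ is the patch dimension, and $\sigma_{\rm d},\sigma_{\rm b}$ are the two noise strengths. Gradient descent on *any* smooth convex objective of the patch scores that treats examples of equal label symmetrically has tail accuracy at most $\frac12+O(\kappa^{-1/2})$. This holds at every polynomial stopping time and covers arbitrary content-independent masks, pasting rules and soft labels. CutMix attains the bound up to a constant factor in its advantage over guessing. The barrier disappears if the objective may change during training. On some instances where every fixed objective is asymptotically at chance on the tail, a sequence of three such objectives classifies almost perfectly.

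## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) fills the erased part from a second image and mixes the labels. Their many successors vary the mask, the number of source images and the labeling rule.

Oh and Yun (2024) explained the benefit of the two original methods in a model where each image contains a feature, a patch of strong noise and several patches of weak background noise. They showed that CutMix learns even extremely rare features, because it assigns the same score to all patches of a class. It therefore also memorizes all the background noise, which they point out as a possible drawback. The drawback does not appear in their theorems, which assume $n\ll\sqrt d\,\sigma_{\rm b}/\sigma_{\rm d}$. This leaves a question about the whole family of methods: *can a better augmentation learn the rarest features without this cost?*

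We prove that no fixed, content-independent, patch-level augmentation can. In the long-tailed regime we study, the sample size bound can be relaxed to its square, $n\ll d\sigma_{\rm b}^2/\sigma_{\rm d}^2$, and no such augmentation allows it to be relaxed further.

### 1.1 Our Contributions

- Our main result is a lower bound that holds simultaneously for all symmetric, smooth, convex objectives and all polynomial stopping times (Theorem 3.1). It also covers every stationary point under any amount of weight decay.
- We show that CutMix attains this bound (Proposition 3.2), so it is optimal in the class up to a constant factor.
- We construct a three-stage schedule that breaks the bound, although each stage uses an objective from the same class (Theorem 3.3).

### 1.2 Related Works

**Theoretical Analysis of Data Augmentation.** The closest work is Oh and Yun (2024), which builds on Shen et al. (2022). We use their model and their view of the loss as a convex function of patch scores. The uniformity of the CutMix minimizer, which we rederive for Proposition 3.2, is their discovery. Their negative results concern two specific objectives, ERM and Cutout. Oh and Yun (2023) show that masking-based Mixup can distort a linear classifier. Lin et al. (2024) describe helpful and harmful effects of general augmentations for linear models with squared loss. We know of no earlier lower bound that is uniform over patch-level augmentations.

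**Memorization and Overfitting.** Cao et al. (2022) and Karhadkar et al. (2024) separate benign from harmful overfitting in two-layer networks trained with a specified loss. Feldman (2020) and Brown et al. (2021) prove that long-tailed problems can force every accurate learner to memorize. Our obstruction is algorithmic. Every feature is seen many times, and the same network can solve the task with a different training procedure.

**Optimization and Forgetting.** Our proof adapts two known ideas. One is the correspondence between reparametrized gradient descent and mirror descent (Amid and Warmuth, 2020; Li et al., 2022). The other is that convex gradient trajectories approach all points of lower loss, which underlies self-contractedness and path length bounds (see Gupta et al., 2021). Our schedule is an instance of the forget-and-relearn paradigm of Zhou et al. (2022). Maini et al. (2022) observed that rare examples are forgotten slowly.

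## 2 Problem Setting

### 2.1 Data Distribution

We use the distribution of Oh and Yun (2024).

**Definition 2.1 (Feature Noise Patch Data).** Fix orthonormal features $v_{y,k}\in\mathbb R^d$ for $y\in\{\pm1\}$ and $k\in[K]$, and probabilities $\rho_1\ge\dots\ge\rho_K$. Let $\Pi$ project onto the orthogonal complement of the features. Draw independently a uniform label $y$, an index $k\sim\rho$, and a uniform ordered pair $(p,\tilde p)$ of distinct positions in $[P]$, called the *layout*. The image $X=(x^{(1)},\dots,x^{(P)})$ consists of:

- the **feature** $v_{y,k}$ at position $p$;
- the **dominant noise** $\alpha v_{y',1}+\xi$ at position $\tilde p$, where $\alpha\ge0$, $y'$ is a uniform sign and $\xi\sim N(0,\sigma_{\rm d}^2\Pi)$;
- **background noise** $\xi\sim N(0,\sigma_{\rm b}^2\Pi)$ at each other position, where $\sigma_{\rm b}<\sigma_{\rm d}$.

All noise variables are drawn independently.

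The common and rare features form the *head* $\mathcal K_H$, a nonempty initial segment of $[K]$. The extremely rare features form the *tail* $\mathcal K_E=[K]\setminus\mathcal K_H$.

### 2.2 Neural Network Architecture

**Definition 2.2 (2-Layer CNN).** For $W=(w_1,w_{-1})$, the *score* of a patch and the network output are
$$z_W(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle),\qquad f_W(X)=\sum_{p\in[P]}z_W(x^{(p)}).$$
Here $\phi$ is the smoothed leaky ReLU of Oh and Yun. It has $\phi(0)=0$, and $\phi'$ equals $\beta$ on $(-\infty,0]$, equals $1$ on $[r,\infty)$, and is affine in between.

Write $z_{y,k}=z_W(v_{y,k})$. Let $\mathrm{Acc}_k(W)$ be the test probability of $yf_W(X)>0$ given the index $k$. Let $\mathrm{Acc}_E(W)$ be the same probability given $k\in\mathcal K_E$.

### 2.3 Training Methods

Given $n$ independent examples $(X_i,y_i)$, let $Z(W)\in\mathbb R^{n\times P}$ have entries $z_W(x_i^{(p)})$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of such matrices are entrywise.

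**Definition 2.3 (Admissible Objective).** A differentiable function $h:\mathbb R^{n\times P}\to[0,\infty)$ is *admissible* if:

- (Convexity) $h$ is convex.
- (Symmetry) $h$ is unchanged when rows of equal label are permuted.
- (Normalization) $h(0)\le1$ and $\|\nabla h(Z)-\nabla h(Z')\|_1\le P^2\|Z-Z'\|_\infty$.

Training runs gradient descent on $\mathcal L(W)=h(Z(W))$:
$$W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)}),\qquad w_1^{(0)},w_{-1}^{(0)}\overset{\text{i.i.d.}}{\sim}N(0,\sigma_0^2I_d).$$

For example, sample any number of source images uniformly. By any random rule that depends only on their labels, fill each of $P$ slots with zero or a source patch, and choose a soft label. The output on the resulting image is a linear form in $Z$ with coefficients of $\ell_1$ norm at most $P$. Hence the expected logistic loss is admissible.

This includes ERM, Cutout of any size, box and grid masks, multi-image mosaics and label smoothing. No symmetry between positions is required.

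**CutMix Training.** With $\ell(x)=\log(1+e^{-x})$, the objective of Oh and Yun is
$$h_{\rm CutMix}(Z)=\mathbb E\Big[\tfrac{|S|}P\ell(y_iZ_{ijS})+\big(1-\tfrac{|S|}P\big)\ell(y_jZ_{ijS})\Big],\qquad Z_{ijS}=\sum_{p\in S}Z_{ip}+\sum_{p\notin S}Z_{jp}.$$
The indices $i,j$ are independent and uniform. The size $|S|$ is uniform on $\{0,\dots,P\}$, and $S\subseteq[P]$ is uniform given its size.

**Scheduled Training.** For $\vartheta\in\{0,1\}$, define the admissible objective
$$h_\vartheta(Z)=\frac1{2nP}\sum_{i,p}(Z_{ip}-\vartheta y_i)^2 .$$
Let $\rho_H=\min_{k\in\mathcal K_H}\rho_k$. The schedule has three consecutive stages:

1. **Learn:** $\lceil n^6/\eta\rceil$ steps on $h_{\rm CutMix}$.
2. **Erase:** $\lceil n\log^2d/(\eta\sigma_{\rm b}^2d)\rceil$ steps on $h_0$.
3. **Relearn:** $\lceil1/(\eta\rho_H)\rceil$ steps on $h_1$.

### 2.4 Assumptions on the Choice of Problem Parameters

All parameters are functions of $d$, which is sufficiently large. Put $s_{\rm b}=\sigma_{\rm b}^2d$, $s_{\rm d}=\sigma_{\rm d}^2d$, $R=\sigma_{\rm d}/\sigma_{\rm b}$, and
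$$\kappa=\frac{nR^2}{d},\qquad\delta=\frac n{Ks_{\rm b}},\qquad\chi=(1+\alpha R)\sqrt{\frac n{s_{\rm d}}},\qquad\epsilon=\sqrt{\frac nd}+\alpha\sqrt{\frac n{s_{\rm d}}}+\frac{\eta s_{\rm d}}r .$$
The ratio $\delta$ compares the learning speed of a tail feature with that of a background patch.

**Assumption 2.4.** The following hold throughout.

- **B1** (Architecture). $P\ge4$ and $\beta\in(0,1]$ are constants, and $0<r\le1$.
- **B2** (Long tail). $\rho_1=\Theta(1)$, $|\mathcal K_H|=O(1)$, $K\to\infty$, $\rho_k=\Theta(1/K)$ uniformly on $\mathcal K_E$, and $n\ge K\log^3d$.
- **B3** (Learning speeds). $s_{\rm d}\le n$ and $\delta^{-1/2}\ge R+\chi+\log^2d$.
- **B4** (Near orthogonality and small steps). $\epsilon\chi\log^2d=o(1)$.
- **B5** (Initialization and step size). $0<\sigma_0\le1/(\sqrt{s_{\rm d}}\log d)$ and $\eta\ge d^{-O(1)}$.

Positive constants $c,C$ depend only on $P$, $\beta$ and the constants in B2. They may change from line to line.

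**Example 2.5.** Fix $|\gamma|<0.01$. Take $P=8$, $\beta=\frac12$, $\mathcal K_H=\{1,2\}$, equally likely tail features, and, ignoring rounding,
$$n=d^{0.9+\gamma},\quad K=d^{0.25},\quad\rho_1=0.01,\quad\rho_2=d^{-0.1},\quad s_{\rm d}=d^{0.89},\quad s_{\rm b}=d^{0.79},$$
$$\alpha=d^{-0.04},\quad r=d^{-0.1},\quad\sigma_0=d^{-1},\quad\eta=d^{-2}.$$
Then $R=d^{0.05}$, $\delta=d^{-0.14+\gamma}$, $\epsilon\chi=\Theta(d^{-0.02+\gamma})$ and $\kappa=d^\gamma$. Assumption 2.4 holds. So do all of Oh and Yun's assumptions A1–A8 except A2, their upper bound on $n$.

## 3 Main Results

Let $T^*=\exp(\log^2d)$, which exceeds every polynomial. All results hold on one event $E_{\rm init}$ of probability $1-e^{-\Omega(\log^2d)}$ over the sample and the initialization. This event does not depend on $h$, so the objective and the stopping time may be chosen after seeing the data.

**Theorem 3.1.** *Let $h$ be admissible. Let $W$ be either an iterate $W^{(T)}$ with $T\le T^*$, or a stationary point of $\mathcal L(W)+\frac\mu2\|W\|^2$ for some $\mu>0$. On $E_{\rm init}$:*

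- *(Learning features requires weight on noise):*
$$\frac1K\sum_{y,k}z_{y,k}^2\le\frac C\kappa\,\sigma_{\rm d}^2\,\|\Pi(w_1-w_{-1})\|^2 .$$
- *(Nearly random on the tail):* $\ \mathrm{Acc}_E(W)\le\frac12+C\kappa^{-1/2}$.

The proof is in Appendix B. The next result, proved in Appendix C, shows that both the threshold and the rate are sharp.

**Proposition 3.2.** *On $E_{\rm init}$, every CutMix iterate with $T\ge n^6/\eta$ satisfies the following for all $k\in[K]$.*

- *(Above the threshold): If $\kappa\ge1$, then $c\kappa^{-1/2}\le\mathrm{Acc}_k-\frac12\le C\kappa^{-1/2}$.*
- *(Below the threshold): If $\kappa\le1$, then $\mathrm{Acc}_k\ge1-Ce^{-c/\kappa}-e^{-c\log^2d}$.*

Thus some admissible objective achieves tail accuracy $1-o(1)$ if $\kappa\to0$, and none exceeds $\frac12+o(1)$ if $\kappa\to\infty$. In the latter case, converged CutMix fails on common features too.

Changing the objective during training removes the barrier. We prove this in Appendix D.

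**Theorem 3.3.** *Suppose also that $\sigma_{\rm d}^2\log^2d\le\rho_H$. On $E_{\rm init}$, whatever the value of $\kappa$, the output of scheduled training satisfies:*

- *(Learns all features): $yz_{y,k}\ge c$ for all $y$ and $k$.*
- *(Almost perfect test accuracy): $\mathrm{Acc}_k\ge1-e^{-c\log^2d}$ for all $k$.*

In Example 2.5, the distribution does not depend on $\gamma$. With $d^{0.895}$ examples, CutMix has overall accuracy $1-o(1)$. With $d^{0.905}$ examples, no admissible objective exceeds $0.505+o(1)$ at any time up to $T^*$, while the schedule reaches $1-o(1)$.

## 4 Overview of Analysis

This section is informal. Complete proofs are in the appendices.

### 4.1 Training with a Fixed Objective

Consider a linear model with orthogonal patches, and ignore the head and the weight placed on dominant noise. Gradient flow on a convex loss, started at zero and stopped at $w$, has moved closer to every $w'$ whose loss is at most that of $w$. Hence
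$$\langle w,w'\rangle\ge\tfrac12\|w\|^2 .$$

Suppose features have scores of size $z$ and background patches have scores of size $b$. Exchange the score rows of images that contain the same feature at different positions. By symmetry the loss is unchanged, but the features now receive background scores. For the corresponding $w'$, the inequality gives
$$Kz^2\lesssim Kzb+\frac n{s_{\rm b}}(zb+b^2).$$
Since $n/s_{\rm b}=\delta K\le K$, this forces $z\lesssim b$. Memorizing the background at level $b$ takes weight of norm about $b\sqrt{n/s_{\rm b}}$. A fresh dominant noise patch then has a score of size $b\sqrt\kappa$, which overwhelms the feature when $\kappa\gg1$.

Two difficulties remain. First, the network loss is nonconvex, and $n$ may be far above $\sqrt d$. We show that the trajectory is an approximate mirror descent, with an error proportional to its path length, and then bound that length using the endpoint. Second, all occurrences of a feature must have exactly the same score after the exchange. We arrange this with a doubly stochastic average of rows.

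### 4.2 Scheduled Training

Tail features move more slowly than background patches in both directions. The second stage therefore erases the memorized noise while leaving the tail almost intact. It may also erase the head. The third stage restores the head and stops before harmful noise returns.

**Practical Insights.** In this model, redesigning masks or labels cannot separate rare features from weak noise, but changing the objective over time can. The lower bound also supports Oh and Yun's suggestion to study methods such as Puzzle Mix (Kim et al., 2020), whose masks depend on image content and fall outside our class.

## 5 Conclusion

On long-tailed feature-noise data, the best tail advantage available to a fixed admissible objective is $\Theta(\kappa^{-1/2})$ for $\kappa\ge1$, and CutMix achieves it. A schedule of three admissible objectives can achieve almost perfect accuracy in the same regime.

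**Limitation and Future Work.** We treat full-batch training of the two-neuron network of Oh and Yun, and we report no experiments. Our parameter regime does not contain theirs. In particular, we need a tail of constant total mass and the speed separation in B3.

Discarding a prescribed part of the sample breaks symmetry and lowers $\kappa$. This helps little when the tail is very long. In Example 2.5 with $\gamma=0.005$ and $K=d^{0.902}$, Theorem 3.1 applies with $\kappa\ge d^{0.002}$ to each prescribed subsample of size at least $K\log^3d$, and Theorem 3.3 still holds. We do not treat smaller subsamples.

## A Proof Preliminaries

### A.1 Properties of the Choice of Problem Parameters

Assumption 2.4 implies
$$\chi\ge1,\quad\alpha\le\epsilon=o(\log^{-2}d),\quad n=o(d),\quad s_{\rm b}\ge\log^7d,\quad\kappa\le R^2\le n,\quad\eta=o(1).$$

Let $\{x_a\}_{a\in\mathcal A}$ consist of the $2K$ features and the $n(P-1)$ training noise patches. For a noise patch, $\xi_a$ denotes its Gaussian part. For a feature, $V_a$ is the set of training images containing it, and $m_a=|V_a|$. Let $\mathcal A'\subset\mathcal A$ consist of the noise patches and the two features $v_{\pm1,1}$.

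Set $\nu_a=1$, $\sqrt{s_{\rm d}}$ or $\sqrt{s_{\rm b}}$ for a feature, dominant or background patch, respectively. Define
$$e_a=x_a/\nu_a,\qquad z_a=z_W(x_a),\qquad\zeta_a=z_a/\nu_a .$$
Let $G$ be the Gram matrix of the $e_a$.

Call a matrix in $\mathbb R^{n\times P}$ *tied* if its entries agree on slots that hold the same feature. The scaling above identifies tied matrices $Z$ with vectors $\zeta\in\mathbb R^{\mathcal A}$. Then $H(\zeta)=h(Z)$ is convex, and
$$\nabla_{w_j}\mathcal L=j\sum_a\partial_aH(\zeta)\,\phi'(\langle w_j,x_a\rangle)\,e_a .\tag{1}$$

Finally, put $u=w_1-w_{-1}$ and $B=\|\Pi u\|$. By the mean value theorem,
$$z_W(x)=\varsigma\langle u,x\rangle\quad\text{for some }\varsigma=\varsigma(W,x)\in[\beta,1].\tag{2}$$

### A.2 Quantities at the Beginning

**Lemma A.1.** *With probability $1-e^{-\Omega(\log^2d)}$, the following event $E_{\rm init}$ occurs.*

1. *Both classes have size $(\frac12+o(1))n$. Each feature $a=(y,k)$ has $m_a=(\frac12+o(1))\rho_kn$. Each layout occurs $\frac{m_a}{P(P-1)}+O(\sqrt{m_a}\log d)$ times in $V_a$.*
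2. *Both $G$ and the Gram matrix of the vectors $\xi_a/\nu_a$ are within $C\epsilon$ of the identity in operator norm.*
3. *For $j=\pm1$, we have $\max_a|\langle w_j^{(0)},e_a\rangle|\le\sigma_0\log d$ and $\sum_a\langle w_j^{(0)},e_a\rangle^2\le C\sigma_0^2n$.*
4. *The component of $w_1^{(0)}-w_{-1}^{(0)}$ orthogonal to all $x_a$ has norm in $[\sigma_0\sqrt d,2\sigma_0\sqrt d]$.*

*Proof.* The counts in item 1 are binomial with means $\Omega(\log^3d)$, so Bernstein's inequality and a union bound apply.

For $N\le d'$, all singular values of a $d'\times N$ standard Gaussian matrix lie in $\sqrt{d'}\pm(\sqrt N+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Take $d'=d-2K$, $N=n(P-1)$ and $t=\sqrt N$. This gives item 2 for the Gaussian parts, which are orthogonal to the features. The terms $\alpha v_{y',1}$ change the matrix with columns $e_a$ by at most $\alpha\sqrt{n/s_{\rm d}}$ in Frobenius norm, which gives item 2 for $G$.

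Conditionally on the sample, items 3 and 4 follow from Gaussian and chi-squared tail bounds, since $n\le|\mathcal A|\le nP=o(d)$. ∎

We assume $E_{\rm init}$ from now on.

### A.3 Descent and Test Accuracy

**Lemma A.2.** *Let $h\ge0$ satisfy the normalization in Definition 2.3, and start gradient descent at any point with $\mathcal L=O(1)$. Then at every step $\|\nabla h\|_1=O(1)$, and*
$$\mathcal L(W^{(t+1)})\le\mathcal L(W^{(t)})-\tfrac\eta2\|\nabla\mathcal L(W^{(t)})\|^2,\qquad\beta\|\nabla H\|\le\|\nabla\mathcal L\|\le2\|\nabla H\| .$$
*The random initialization is such a starting point.*

*Proof.* The comparison of gradients follows from (1) and Lemma A.1(2). Smoothness and nonnegativity give $\|\nabla h\|_1^2\le2P^2h$. Since $\phi'$ is $r^{-1}$-Lipschitz and $\|x_a\|^2\le2s_{\rm d}$, every perturbation $U$ satisfies
$$\mathcal L(W+U)\le\mathcal L(W)+\langle\nabla\mathcal L(W),U\rangle+\big(r^{-1}\|\nabla h(Z(W))\|_1+2P^2\big)s_{\rm d}\|U\|^2 .$$
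As $\eta s_{\rm d}/r=o(1)$, descent and the bound on $\|\nabla h\|_1$ follow together by induction. Finally, B5 and Lemma A.1(3) give $\|Z(W^{(0)})\|_\infty\le2$, so $\mathcal L(W^{(0)})\le C$. ∎

**Lemma A.3.** *Every $W$ satisfies $\sum_{a\text{ noise}}\langle u,\xi_a\rangle^2/\nu_a^2\le2B^2$. Every iterate of fixed or scheduled training satisfies*
$$B\ge\sigma_0\sqrt d,\qquad\sigma_{\rm d}B\le\frac2{\log d}+C\sqrt\kappa\max_{a\in\mathcal A'}|z_a| .$$

*Proof.* The first claim follows from Lemma A.1(2). The vector $\Pi u$ is the orthogonal sum of two parts. One is the component in Lemma A.1(4), which never changes by (1). The other is the projection of $u$ onto the span of the $\xi_a$, whose squared norm is at most $2\sum_a\langle u,\xi_a\rangle^2/\nu_a^2$. By (2), each $|\langle u,\xi_a\rangle|$ is at most $C\max_{\mathcal A'}|z_{a'}|$. Now use B5 and $\sigma_{\rm d}^2n/s_{\rm b}=\kappa$. ∎

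**Lemma A.4.** *Suppose $B>0$.*

1. *For every $k$, $\ \mathrm{Acc}_k\le\frac12+C\big(\frac{|z_{1,k}|+|z_{-1,k}|}{\sigma_{\rm d}B}+\kappa^{-1/2}\big)$.*
2. *Suppose $yz_{y,k}=\Omega(1)$ is positive and $|z_{y,1}|=O(1)$ for both $y$. Then $\mathrm{Acc}_k\ge1-Ce^{-c/(\sigma_{\rm d}B)^2}$. If also $\sigma_{\rm b}B=o(1)$, then $\mathrm{Acc}_k\ge\frac12+\frac c{1+\sigma_{\rm d}B}$.*

*Proof.* On a test image, $f_W(X)=z_{y,k}+N$, where the total noise score $N$ is independent of $(y,k)$. By (2), the event $|N|\le x$ implies
$$\beta|\langle u,x^{(\tilde p)}\rangle|\le x+\sum_{\text{background }p'}|\langle u,x^{(p')}\rangle| .$$
Given the background patches and $y'$, the inner product on the left is Gaussian with standard deviation $\sigma_{\rm d}B$. Bounding its density and taking expectations gives
$$\mathbb P(|N|\le x)\le C\,\frac{x+\sigma_{\rm b}B}{\sigma_{\rm d}B}.$$
A correct prediction requires $yN>0$, which has probability at most $\frac12$, or $|N|\le|z_{y,k}|$. Item 1 follows because $1/R\le\kappa^{-1/2}$.

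If $yz_{y,k}\ge c_0>0$ for both labels, then
$$\mathrm{Acc}_k\ge\mathbb P(yN>-c_0)=\tfrac12+\tfrac12\mathbb P(|N|<c_0).$$
By (2), $|N|\le C\alpha+\sigma_{\rm d}B|g_1|+\sigma_{\rm b}B\sum_{i=2}^{P-1}|g_i|$ for independent standard Gaussians $g_i$. Since $\alpha=o(1)$, both bounds in item 2 follow. ∎

## B Proof of Theorem 3.1

The proof has three steps:

1. Show that the accumulated gradient correlates with every score vector of no larger loss (Section B.1).
2. Construct such a vector by exchanging scores between images (Section B.2).
3. Compare the two and bound the test accuracy (Section B.3).

All estimates are uniform in $h$, $T$ and $\mu$. Write $\bar\epsilon=\epsilon\log^2d$. The subscripts "feat" and "noise" denote restrictions of vectors in $\mathbb R^{\mathcal A}$.

### B.1 Correlation with Points of Lower Loss

**Lemma B.1.** *Let $W$ be as in Theorem 3.1, with score vector $\zeta$. There is $\theta\in\mathbb R^{\mathcal A}$ such that, with $M=\|\theta\|+B$,*
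$$\|\zeta_{\rm feat}\|\le CM,\qquad\|\theta_{\rm noise}\|\le C(B+\bar\epsilon M),\tag{3}$$
$$\langle\theta,\zeta'\rangle\ge\beta^2\|\theta\|^2-C\bar\epsilon M^2\qquad\text{whenever }H(\zeta')\le H(\zeta).\tag{4}$$

*Proof.* It suffices to prove (4) together with
$$\|\zeta-A\theta\|\le C\bar\epsilon M\quad\text{for a diagonal matrix $A$ with diagonal entries in }[2\beta^2,2].\tag{5}$$
Indeed, (5) gives the first bound in (3). By (2) and Lemma A.3,
$$\|\zeta_{\rm noise}\|\le CB+C\alpha\sqrt{n/s_{\rm d}}\,\|\zeta_{\rm feat}\|\le C(B+\epsilon M).$$
Restricting (5) to the noise coordinates then gives the second bound.

**Case 1: stationary points.** Put $\theta=-\nabla H(\zeta)/\mu$ and $D_j=\mathrm{diag}(\phi'(\langle w_j,x_a\rangle))$. By (1), $w_j=j\sum_a(D_j\theta)_ae_a$. By (2), $\zeta=DG(D_1+D_{-1})\theta$ for a diagonal $D$ with diagonal entries in $[\beta,1]$. Thus $\|\zeta-A\theta\|\le C\epsilon\|\theta\|$ with $A=D(D_1+D_{-1})$, which proves (5).

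If $H(\zeta')\le H(\zeta)$, convexity gives $\langle\theta,\zeta'\rangle\ge\langle\theta,\zeta\rangle$, and (4) follows.

**Case 2: gradient descent.** Let $\zeta_t$ be the score vector at time $t$, and set
$$\Delta_t=-\eta\nabla H(\zeta_t),\qquad\theta_t=\sum_{t'<t}\Delta_{t'},\qquad\theta=\theta_T,\qquad\Lambda=\sum_{t<T}\|\Delta_t\| .$$
The quantity $B$ always refers to time $T$.

*The mirror map.* Let $\psi(x)=\int_0^xdx'/\phi'(x')$. Put $q^t_{j,a}=\langle w_j^{(t)},x_a\rangle$ and $D_j^t=\mathrm{diag}(\phi'(q_{j,a}^t))$. By (1),
$$q_{j,a}^{t+1}-q_{j,a}^t=j\nu_a(GD_j^t\Delta_t)_a .$$
This increment has absolute value at most $\eta\|\nabla h\|_1\max_a\|x_a\|^2\le C\eta s_{\rm d}$. Also, $\psi'$ is $(\beta^2r)^{-1}$-Lipschitz. By the mean value theorem, the vector $Y_j^t=(\psi(q_{j,a}^t)/\nu_a)_a$ therefore satisfies
$$Y_j^{t+1}-Y_j^t=j\big((D_j^t)^{-1}+E\big)GD_j^t\Delta_t$$
for a diagonal $E$ with $\|E\|\le C\epsilon$. The right side is within $C\epsilon\|\Delta_t\|$ of $j\Delta_t$. Moreover, $\|Y_j^0\|\le C\sigma_0\sqrt n\le C\epsilon B$ by Lemmas A.1 and A.3. Hence
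$$\|Y_j^t-j\theta_t\|\le C\epsilon(\Lambda+B)\qquad(t\le T).$$

The function $\varphi=\phi\circ\psi^{-1}$ has derivative in $[\beta^2,1]$. Define
$$\Phi(\theta)=\sum_a\nu_a^{-2}\int_0^{\nu_a\theta_a}\big(\varphi(x)-\varphi(-x)\big)\,dx .$$
Then $\Phi(0)=0$ and $\nabla\Phi(0)=0$. The Hessian of $\Phi$ is diagonal, with diagonal entries in $[2\beta^2,2]$. Since $\zeta_{t,a}=\nu_a^{-1}[\varphi(\nu_aY_{1,a}^t)-\varphi(\nu_aY_{-1,a}^t)]$, we obtain
$$\|\zeta_t-\nabla\Phi(\theta_t)\|\le C\epsilon(\Lambda+B)\qquad(t\le T).\tag{6}$$
For $T=0$ this proves the lemma, so assume $T\ge1$.

*A summed descent inequality.* Let $H(\zeta')\le H(\zeta_T)$. One step changes $Z$ by at most $C\sqrt{s_{\rm d}}\|\Delta_t\|$ in $\|\cdot\|_\infty$. Smoothness of $h$ and convexity at $\zeta_t$ thus give
$$\eta\big(H(\zeta_{t+1})-H(\zeta')\big)\le\langle\Delta_t,\zeta'-\zeta_{t+1}\rangle+C\epsilon\|\Delta_t\|^2 .$$
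By (6) and convexity of $\Phi$,
$$\langle\Delta_t,\zeta_{t+1}\rangle\ge\Phi(\theta_{t+1})-\Phi(\theta_t)-C\epsilon(\Lambda+B)\|\Delta_t\| .$$
Put $Q=\sum_{t=1}^{T-1}t\|\Delta_t\|^2$. Summation by parts and Lemma A.2 give
$$\eta\sum_{t=1}^T\big(H(\zeta_t)-H(\zeta')\big)\ge\eta\sum_{t=1}^{T-1}t\big(H(\zeta_t)-H(\zeta_{t+1})\big)\ge\frac{\beta^2}2Q .$$
Combining these three inequalities with $\Phi(\theta)\ge\beta^2\|\theta\|^2$ yields
$$\frac{\beta^2}2Q+\beta^2\|\theta\|^2\le\langle\theta,\zeta'\rangle+C\epsilon(\Lambda+B)^2 .\tag{7}$$

*The path length.* Take $\zeta'=\zeta_T$ in (7). By (6) and $\|\theta\|\le\Lambda$, we get $Q\le C\|\theta\|^2+C\epsilon(\Lambda+B)^2$. Since $\|\Delta_0\|\le\|\theta\|+\sum_{t=1}^{T-1}\|\Delta_t\|$, the Cauchy–Schwarz inequality gives
$$\Lambda\le\|\theta\|+2\sqrt{(1+\log T)Q}\le C\log d\,\big(\|\theta\|+\sqrt\epsilon\,(\Lambda+B)\big).$$
Because $\sqrt\epsilon\log d=o(1)$, it follows that $\Lambda+B\le CM\log d$. Now (6) gives (5), and (7) gives (4). ∎

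### B.2 Exchanging Scores Between Images

We call an entry of an $n\times P$ matrix a feature, dominant or background entry according to the training patch in that slot.

Fix a feature $a$. For each layout $\lambda$, let $m_\lambda$ be its count in $V_a$, and let $\bar Z_\lambda\in\mathbb R^P$ be the mean of the corresponding rows of $Z(W)$. Let $b_a$ and $d_a$ be the largest absolute background and dominant entries among these means. Put $\bar m=\min_\lambda m_\lambda$. By Lemma A.1(1),
$$1-\tau_a\le\bar m/m_\lambda\le1,\qquad\text{where }\tau_a=C\log d/\sqrt{m_a}=o(1).$$

**Lemma B.2.** *For each line of the table, there is a doubly stochastic matrix acting on the rows in $V_a$ after which all feature entries in these rows are equal, and the absolute entries obey the stated bounds.*

| Type | Feature entries | Background entries | Dominant entries |
|---|---|---|---|
| I | $C(\tau_a\lvert z_a\rvert+b_a)$ | $\lvert z_a\rvert+b_a$ | $d_a$ |
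| II | $C(\tau_a\lvert z_a\rvert+b_a+d_a)$ | $C(\tau_a\lvert z_a\rvert+b_a+d_a)$ | $\lvert z_a\rvert+d_a$ |

*Proof.* Write $z=z_a$. An *exchange* is a symmetric array $F_{\lambda\lambda'}\ge0$, indexed by pairs of distinct layouts, with row sums at most $1$. It replaces every row of layout $\lambda$ by
$$\bar Z_\lambda+\frac{\bar m}{m_\lambda}\sum_{\lambda'}F_{\lambda\lambda'}(\bar Z_{\lambda'}-\bar Z_\lambda).$$
The matrix of this operation is stochastic and constant within each layout. Its entry between images of distinct layouts is $\bar mF_{\lambda\lambda'}/(m_\lambda m_{\lambda'})$. It is therefore symmetric, and so doubly stochastic.

Let $t(F)_\lambda$ be the new feature entry in layout $\lambda$. Exchanges form a convex set, and the new rows are affine in $F$.

*Adjusting the feature entries.* Join the layouts $(p,\tilde p)$ and $(p',\tilde p)$ by an edge whenever $p\ne p'$. This graph is a union of cliques of size $P-1\ge3$. Along an edge, the feature position of either layout is a background position of the other. An exchange supported on edges therefore leaves background entries at most $|z|+b_a$ and dominant entries at most $d_a$ in absolute value.

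We claim that there is $c_1=c_1(P)>0$ with the following property. If $\tau_a|z|+b_a<c_1|z|$ and $\|x\|_\infty\le c_1|z|$, then some exchange supported on edges has
$$t(F)=\tfrac z2\mathbf 1+x .\tag{8}$$

For symmetric arrays supported on edges, $t(F)=z(\mathbf 1-\mathcal MF)$, where for $\lambda=(p,\tilde p)$,
$$(\mathcal MF)_\lambda=\frac{\bar m}{m_\lambda}\sum_{\lambda'\sim\lambda}F_{\lambda\lambda'}\Big(1-\frac{\bar Z_{\lambda'}(p)}z\Big).$$
As an operator between $\ell_\infty$ spaces, $\mathcal M$ is within $Cc_1$ of the row-sum map $\mathcal M_0$.

The map $\mathcal M_0$ has a right inverse depending only on $P$. To obtain the indicator of $\lambda$, take a triangle containing $\lambda$, put weight $\frac12$ on its two edges at $\lambda$, and put weight $-\frac12$ on the third. For small $c_1$, a Neumann series then gives $\mathcal M$ a right inverse of norm at most $C$.

Let $F^\circ$ equal $\frac1{2(P-2)}$ on every edge, so that $\mathcal M_0F^\circ=\frac12\mathbf 1$. We can solve $\mathcal MF=\frac12\mathbf 1-x/z$ with $\|F-F^\circ\|_\infty\le Cc_1$. For small $c_1$, all edge weights of this solution lie in $[0,\frac1{P-2}]$. It is then an exchange, which proves the claim.

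*Constructing the two types.* For type I, let $F^1$ equal $\frac1{P-2}$ on every edge, and put $\varrho=\tau_a|z|+b_a$.

For type II, let $F^1$ equal $1$ on each pair $\{(p,\tilde p),(\tilde p,p)\}$ and $0$ elsewhere, and put $\varrho=\tau_a|z|+b_a+d_a$. This exchange leaves background entries at most $b_a$ and dominant entries at most $|z|+d_a$.

In both types, $\|t(F^1)\|_\infty\le\varrho$.

If $\varrho\ge c_1|z|$, then $F=0$ already satisfies the lemma. Otherwise, let $\omega=\varrho/(c_1|z|)\in(0,1)$. Apply (8) with $x=-(1-\omega)t(F^1)/\omega$ to obtain an exchange $F^2$. Then $F=(1-\omega)F^1+\omega F^2$ satisfies
$$t(F)=\tfrac{\omega z}2\mathbf 1,\qquad\omega|z|=\varrho/c_1 .$$
The remaining bounds follow by averaging those for $F^1$ and $F^2$. In particular, the background entries in type II are at most $b_a+\omega|z|\le C\varrho$. ∎

**What We Have So Far.** Apply type I to each feature with $m_a\le s_{\rm b}$ and type II to the others. The resulting matrix is tied, so it corresponds to a vector $\zeta'$. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. The images in $V_a$ share a label, so symmetry and convexity give $H(\zeta')\le H(\zeta)$. Thus (4) applies to $\zeta'$.

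### B.3 Feature Scores and Test Accuracy

We now bound $\langle\theta,\zeta'\rangle$ from above. For a feature $a$, consider the noise patches $a'$ of the images in $V_a$, and define
$$N_a^2=\sum_{a'}\theta_{a'}^2,\qquad B_a^2=\sum_{a'}\langle u,\xi_{a'}\rangle^2/\nu_{a'}^2 .$$
Then $\sum_aN_a^2=\|\theta_{\rm noise}\|^2$ and $\sum_aB_a^2\le2B^2$. By (2), (3) and Cauchy–Schwarz,
$$b_a\le C\sqrt{s_{\rm b}/m_a}\,B_a,\qquad d_a\le C\big(\sqrt{s_{\rm d}/m_a}\,B_a+\alpha M\big).\tag{9}$$

Let $I_a$ be the contribution of feature $a$ and these noise patches to $\langle\theta,\zeta'\rangle$. If $t_a',b_a',d_a'$ denote the three bounds in the relevant line of the table, then
$$I_a\le|\theta_a|t_a'+CN_a\big(\sqrt{m_a/s_{\rm b}}\;b_a'+\sqrt{m_a/s_{\rm d}}\;d_a'\big).\tag{10}$$

**Case 1: $m_a\le s_{\rm b}$.** Every feature has $m_a\ge cn/K$, so $s_{\rm b}/m_a\le C/\delta$. Substituting (9) into (10) gives
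$$I_a\le C\Big[\tau_a|\theta_a||z_a|+\delta^{-1/2}|\theta_a|B_a+N_a\big(|z_a|+B_a+\alpha\sqrt{m_a/s_{\rm d}}\,M\big)\Big].$$
Sum over these features using Cauchy–Schwarz, (3), $\sum_am_a\le n$ and $\alpha\sqrt{n/s_{\rm d}}\le1$. The total is at most
$$o(1)M^2+C\delta^{-1/2}MB+CM\|\theta_{\rm noise}\| .$$

**Case 2: $m_a>s_{\rm b}$.** Tail features have $m_a\le C\delta s_{\rm b}<s_{\rm b}$, so only $O(1)$ features fall in this case. By (9) and (3),
$$t_a',\,b_a'\le C\big((\tau_a+\alpha)M+\sqrt{s_{\rm d}/m_a}\,B\big).$$
Using $\tau_a\sqrt{m_a/s_{\rm b}}=C\log d/\sqrt{s_{\rm b}}\le1$ and $\alpha\sqrt{n/s_{\rm b}}\le\chi$, we get
$$t_a'\le o(1)M+CRB,\qquad\sqrt{m_a/s_{\rm b}}\;b_a'\le C(\chi M+RB),\qquad\sqrt{m_a/s_{\rm d}}\;d_a'\le C\chi M .$$
Since $|\theta_a|,N_a\le M$, these features contribute at most
$$o(1)M^2+CRMB+C\chi M\|\theta_{\rm noise}\| .$$

**Combining the cases.** By (3) and B4,
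$$\chi M\|\theta_{\rm noise}\|\le C\chi MB+o(1)M^2 .$$
By B3, $R+\chi\le\delta^{-1/2}$. Therefore (4) gives
$$\beta^2\|\theta\|^2\le o(1)M^2+C\delta^{-1/2}MB .$$
Since $M^2\le2\|\theta\|^2+2MB$, we conclude that $M\le C\delta^{-1/2}B$. Applying (3) once more,
$$\frac1K\sum_{y,k}z_{y,k}^2\le\frac{CB^2}{K\delta}=\frac{Cs_{\rm b}B^2}n=\frac{C\sigma_{\rm d}^2B^2}\kappa .$$
This is the first claim of the theorem.

If $B=0$, all feature scores vanish. Then $u=0$ by (2), so $f_W\equiv0$ and the second claim is trivial. Otherwise, average Lemma A.4(1) over the tail, where each conditional weight is $O(1/K)$. Cauchy–Schwarz and the first claim give $\mathrm{Acc}_E\le\frac12+C\kappa^{-1/2}$. ∎

## C Proof of Proposition 3.2

Let $h=h_{\rm CutMix}$. As in Oh and Yun (2024), we locate a minimizer and then prove convergence to it.

### C.1 A Global Minimum

The convex function $h$ is invariant under column permutations as well as row permutations within classes. Averaging over these symmetries, it suffices to minimize over matrices that equal $x_+/P$ on positive rows and $-x_-/P$ on negative rows.

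Let $\pi_\pm$ be the class proportions, $\lambda=|S|/P$, and $x_\lambda=\lambda x_+-(1-\lambda)x_-$. The restricted loss is
$$\pi_+^2\ell(x_+)+\pi_-^2\ell(x_-)+2\pi_+\pi_-\mathbb E\big[\lambda\ell(x_\lambda)+(1-\lambda)\ell(-x_\lambda)\big].$$
Its Hessian is positive definite. It is coercive because $\lambda$ takes at least two values in $(0,1)$.

When $\pi_\pm=\frac12$, it is symmetric in $x_+$ and $x_-$. Its derivative along the diagonal at the origin is $-\frac14-\frac14\mathbb E(2\lambda-1)^2<0$. Its minimizer is thus $(Pz^*,Pz^*)$ for a constant $z^*=z^*(P)>0$.

By the implicit function theorem and Lemma A.1(1), $h$ has a tied global minimizer $Z^*$ with $y_iZ^*_{ip}=z^*+o(1)$ for all $i,p$.

### C.2 Convergence

For an iterate, put $E=Z-Z^*$ and $\Gamma=h(Z)-h(Z^*)\le C$. Since $\nabla h(Z^*)=0$, the gap $\Gamma$ is an average of Bregman divergences. Each belongs to a scalar function with second derivative $\ell''$, and each is based at a bounded point. Hence
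$$\Gamma\ge c\,\mathbb E\min(E_{ijS}^2,|E_{ijS}|).$$
Every triple $(i,j,S)$ has probability at least $c/n^2$. Thus $|E_{ijS}|\le\varrho:=Cn^2\sqrt\Gamma$ for all triples.

Comparing $S=\{p\}$ with $S=\emptyset$ shows that entries in one column of $E$ differ by at most $2\varrho$. The feature $v_{1,1}$ occurs in every column and $E$ is tied, so all entries lie within $2\varrho$ of a single number. Row sums are at most $\varrho$ in absolute value, so $\|E\|_\infty\le5\varrho$. By convexity and $\nu_a\ge1$,
$$\Gamma\le\|\nabla H\|\,\|\zeta-\zeta^*\|\le Cn^{5/2}\sqrt\Gamma\,\|\nabla H\| .$$
By Lemma A.2, each step therefore multiplies $\Gamma$ by at most $1-c\eta/n^5$. For $T\ge n^6/\eta$ we have $\Gamma\le Ce^{-cn}$, and so
$$y_iZ_{ip}=z^*+o(1)\quad\text{uniformly in }i,p.\tag{11}$$

### C.3 Test Accuracy

By (11) and (2), $|\langle u,\xi_a\rangle|\ge z^*/2$ on all $n(P-2)$ background patches. Lemma A.3 now gives
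$$c\sqrt\kappa\le\sigma_{\rm d}B\le C\sqrt\kappa+2/\log d .$$
In particular, $\sigma_{\rm b}B\le C\sqrt{n/d}+2/\log d=o(1)$. Both claims follow from (11) and Lemma A.4. ∎

## D Proof of Theorem 3.3

Stage 1 ends at a point satisfying (11). All scores are then $O(1)$, so Lemma A.2 applies in Stage 2. It also applies in Stage 3, because $h_1\le2h_0+1$.

### D.1 Feature Scores

Consider a step on $h_\vartheta$ and a feature $a=(y,k)$. By (1), $\langle w_j,x_a\rangle$ changes by
$$-j\eta\frac{m_a}{nP}(z_a-\vartheta y)\,\phi'(\langle w_j,x_a\rangle)+\mathbf 1_{k=1}\,O(\eta\alpha).$$
The last term comes from the dominant patches and uses $\|\nabla h_\vartheta\|_1=O(1)$. By the mean value theorem,
$$yz_a^{(t+1)}-\vartheta=(1-\gamma_t)(yz_a^{(t)}-\vartheta)+\mathbf 1_{k=1}\,O(\eta\alpha),\qquad c\eta\rho_k\le\gamma_t\le C\eta\rho_k .$$
The additive errors accumulate to $O(\alpha/\rho_1)=o(1)$. Over a stage of $T$ steps, we therefore have
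$$yz_a^{\rm end}=\pi\,yz_a^{\rm start}+(1-\pi)\vartheta+o(1),\qquad\max(0,1-C\eta T\rho_k)\le\pi\le e^{-c\eta T\rho_k}.\tag{12}$$

In Stage 2, tail features have $\eta T\rho_k=O(\delta\log^2d+\eta)=o(1)$. They end with $yz_a=z^*+o(1)$. Head features end with $-o(1)\le yz_a\le C$.

In Stage 3, (12) keeps each tail value $yz_a$ above $\min(z^*,1)-o(1)$. Head features have $\eta T\rho_k\ge1$, so they end with $yz_a\ge1-e^{-c}-o(1)$. All feature scores remain $O(1)$. This proves the first claim.

### D.2 Erasing the Noise

In Stage 2, let $\mathcal L'$ be the part of the loss contributed by $\mathcal A'$. With $m_a=1$ for noise patches,
$$\mathcal L'=\frac1{2nP}\sum_{a\in\mathcal A'}m_a\nu_a^2\zeta_a^2 .$$
The other features are orthogonal to the span of the patches in $\mathcal A'$. The projection of the weights onto this span thus follows gradient descent on $\mathcal L'$ exactly.

On $\mathcal A'$ we have $m_a\nu_a^2\ge cs_{\rm b}$, because $\rho_1=\Theta(1)$ and $s_{\rm b}\le s_{\rm d}\le n$. Hence $\|\nabla_\zeta\mathcal L'\|^2\ge c(s_{\rm b}/n)\mathcal L'$. Lemma A.2 does not require symmetry, so it shows that each step multiplies $\mathcal L'$ by at most $1-c\eta s_{\rm b}/n$.

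At the end of Stage 2, therefore,
$$\max_{a\in\mathcal A'}|z_a|\le\sqrt{2nP\mathcal L'}\le e^{-c\log^2d}.$$
Lemma A.3 and $\kappa\le n$ give $\sigma_{\rm d}B\le3/\log d$.

### D.3 Test Accuracy

Let $T=\lceil1/(\eta\rho_H)\rceil$ be the length of Stage 3. By Cauchy–Schwarz and Lemma A.2,
$$\|W^{\rm end}-W^{\rm start}\|^2\le T\eta^2\sum_t\|\nabla\mathcal L(W^{(t)})\|^2\le2\eta T\,\mathcal L(W^{\rm start})\le C/\rho_H .$$
The final weights therefore satisfy
$$\sigma_{\rm d}B\le\frac3{\log d}+\frac{C\sigma_{\rm d}}{\sqrt{\rho_H}}\le\frac C{\log d}.$$
Together with Section D.1, Lemma A.4(2) gives $\mathrm{Acc}_k\ge1-e^{-c\log^2d}$ for every $k$. ∎
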